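# Objective Bayesian Nets From Triangles: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landes and Williamson state that, on a cc graph, a Bayesian net for the maximum entropy function calibrated to consistent datasets can be found by maximising entropy on each triangle separately. We prove this by a single exchange argument, for variables of any finite arity. The proof uses their premise that the function factorises over the graph, together with a support condition that is automatic if the function is positive. Both conditions hold, even with zero probabilities, when the variables of each dataset form a clique. Counterexamples show that neither can simply be dropped. Assuming neither, we show that the reduction is correct exactly when the net it produces agrees with the data.

## INTRODUCTION

When consistent datasets cover overlapping sets of variables, objective Bayesianism combines them into the probability function $P^\dagger$ of greatest entropy that reproduces them all. A Bayesian net for $P^\dagger$ is an *objective Bayesian net* (OBN). The main theorem of Landes and Williamson [1, Theorem 8] says that, for the graphs they call *cc*, finding an OBN reduces to independent entropy maximisations on triangles.

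Their proof expands the entropy in parameters indexed by ancestors, uses two propositions about directed paths, and re-enumerates the graph for each collider. The proof below has one step. If $P^\dagger$ were not optimal on a triangle, we could substitute the optimal distribution on a small part of the probability mass. No dataset would register the change, and the entropy would rise.

The theorem needs a qualification. If the graph links every two variables that share a dataset, it is true as stated, and we prove it in full. For the sparser graph that [1] builds from nets learned on the individual datasets, it is false as stated. There we assume the factorisation of $P^\dagger$ on which [1] relies, and add a support condition. We also give a necessary and sufficient condition that decides every remaining instance.

When every dataset is a clique, the result is a case of the classical decomposition of hierarchical log-linear models [2, 3]. Hara, Sei and Takemura [4, Theorem 1] prove such a decomposition by induction on components, using a log-linear parametrisation. Carcamo and Lynn [5] treat binary pairwise models built from triangles. Our exchange argument needs no induction, parametrisation or differentiation, and allows datasets that are not cliques. Replacing a conditional distribution is itself a familiar way to obtain independencies from maximum entropy (cf. [6, §7]). What we add is to confine the replacement to an event on which the datasets cannot detect it. Landes and Williamson develop their approach further in [7], but our comparisons and counterexamples concern the formulation in [1].

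The next two sections state and prove the reduction. The later sections are not needed for its proof.

## TRIANGLES

Let $V=\bigcup_i V_i$ be a finite set of finite-valued variables, where dataset $DS_i$ has distribution $P_i^*$ on $V_i$. Write $P_S$ for the marginal of $P$ on $S$. A function $P$ is *calibrated* if $P_{V_i}=P_i^*$ for every $i$. The datasets are consistent, so calibrated functions exist. By strict concavity, exactly one of them, $P^\dagger$, maximises the entropy $H$. Call a set of variables *measured* if it lies in some $V_i$.

As in [1], $\mathcal G$ is a connected triangulated graph on $V$ whose edges are all measured. A *collider* of an orientation is a vertex with at least two parents. The graph is *cc* if the standard algorithm of [8, §5.7] can produce an acyclic orientation $\mathcal G^\to$ in which each collider forms a triangle with its parents and has no children. Fix such an orientation.

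For a triangle $T$, let $M_T$ be the maximum entropy function on $T$ that agrees with each $P_i^*$ on $T\cap V_i$. If $T$ is measured, $M_T$ is read off the data. Otherwise its constraints are just the distributions of the three edges.

The *triangle net* has graph $\mathcal G^\to$ and the following conditional probabilities.

- A non-collider has at most one parent, and takes its conditional distribution from the data.
- A collider $C$ with parents $A,B$ takes $M_{\{A,B,C\}}(c\mid ab)$.

Probabilities conditional on null events are chosen arbitrarily. The reduction in [1] is the assertion that the triangle net is an OBN.

We use only elementary properties of entropy [9, Chapter 2]: the chain rule, concavity, and the fact that conditioning cannot increase entropy. Applied to the label of a mixture, the last fact shows that conditional entropy is concave in the joint distribution.

## COLLIDERS

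Consider two conditions.

**(F)** $P^\dagger$ factorises over $\mathcal G^\to$, that is, $\mathcal G^\to$ is the graph of some OBN.

**(S)** For each collider $C$ whose triangle $T=\{A,B,C\}$ is not measured, let $U$ be the set of variables outside $T$ that share a dataset with $C$. Then there is an assignment $u$ to $U$ such that $P^\dagger(u\mid ab)>0$ whenever $P^\dagger(ab)>0$.

Condition (F) is the starting point of the proof in [1]. Condition (S) holds whenever $P^\dagger$ is positive. If every $V_i$ is a clique of $\mathcal G$, both conditions hold: $U$ is empty, and (F) is standard [8, Theorem 5.1 and §5.7]. It also follows from Proposition 2 below.

**Theorem 1.** *If $\mathcal G$ is cc and (F) and (S) hold, then the triangle net is an OBN.*

**Proof:** By (F), it suffices to show that the net's conditional probabilities are those of $P^\dagger$. Calibration gives this except at a collider $C$ whose triangle $T=\{A,B,C\}$ is not measured. For such a collider, put $R=P^\dagger_T$, $M=M_T$ and $W=V\setminus T$. We show that $R=M$. These two functions agree on each pair of variables, and assignments $ab$ of probability zero can be ignored.

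Since $C$ has no children, (F) gives $P^\dagger(abcw)=R(abc)P^\dagger(w\mid ab)$. Take $u$ from (S) and put $\mu(w\mid ab)=P^\dagger(w\mid abu)$. For $0<\varepsilon<\min_{ab}P^\dagger(u\mid ab)$ we can write
$$P^\dagger(w\mid ab)=\varepsilon\,\mu(w\mid ab)+(1-\varepsilon)\,\nu(w\mid ab),$$
where $\nu$ is a conditional probability function. Now exchange $R$ for $M$ in the first part:
$$P(abcw):=\varepsilon\,M(abc)\,\mu(w\mid ab)+(1-\varepsilon)\,R(abc)\,\nu(w\mid ab). \tag{1}$$

*$P$ is calibrated.* The difference $P-P^\dagger=\varepsilon(M-R)\mu$ vanishes when summed over $c$, so $P$ and $P^\dagger$ agree on $V\setminus\{C\}$. A dataset that measures $C$ omits all of $W\setminus U$ and at least one of $A,B$. Summing over $W\setminus U$ turns $\mu$ into the indicator of $u$, which does not depend on $ab$. Summing over the omitted parent then annihilates $M-R$.

*$P$ has too much entropy unless $R=M$.* Use the agreement on $V\setminus\{C\}$, and then the concavity of conditional entropy in (1):
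$$
\begin{aligned}
0\ \ge\ H(P)-H(P^\dagger)&=H_P(C\mid ABW)-H_R(C\mid AB)\\
&\ge\varepsilon\,\big(H_M(C\mid AB)-H_R(C\mid AB)\big)=\varepsilon\,\big(H(M)-H(R)\big).
\end{aligned}
$$
Since $R$ satisfies the constraints under which $M$ is the unique maximiser, $R=M$. ■

**Computational Complexity.** The net requires at most one optimisation per collider. Each involves three variables and uses none of the other solutions.

## CALIBRATION

Without (F) and (S), the only thing that can go wrong is that the triangle net misses a dataset. The entropy bound that shows this is a standard technique; compare [10, §6].

**Proposition 2.** *If $\mathcal G$ is cc, then the triangle net is an OBN if and only if it is calibrated. This is always so when every $V_i$ is a clique of $\mathcal G$.*

**Proof:** Let $Q$ be the function that the net defines, and list the vertices with parents before children. For a vertex $X$, let $\pi_X$ be its set of parents and $K_X=\pi_X\cup\{X\}$. Let $M_X$ be $M_{K_X}$ if $X$ is a collider, and the measured distribution of $K_X$ otherwise. Note that a nonempty clique lies in $K_Y$, where $Y$ is its last member.

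We claim that $Q_{K_X}=M_X$ for all $X$. The set $\pi_X$ is a measured clique, so it is empty or lies in an earlier $K_Y$. By induction, $Q$ gives it its measured distribution. So does $M_X$, and multiplying by $M_X(x\mid\pi_X)$ proves the claim.

Hence, for every calibrated $P$,
$$H(P)\le\sum_X\big(H(P_{K_X})-H(P_{\pi_X})\big)\le\sum_X\big(H(Q_{K_X})-H(Q_{\pi_X})\big)=H(Q).$$
Thus $Q=P^\dagger$ if $Q$ is calibrated, and the converse is immediate. Finally, if $V_i$ is a clique, it lies in some $K_Y$, so $Q_{V_i}=P_i^*$ by the claim. ■

In [1], $\mathcal G$ is the union of the independence graphs learned from the datasets. A dataset on two variables then contributes an edge exactly when they are dependent. Both examples below use this construction.

**Example 3: (F) cannot be dropped.** Let $A,B,C$ take values $\pm1$. Take three datasets giving the pair marginals of
$$P(abc)=(3+ab+bc)/24,$$
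where $ab$ and $bc$ on the right are products. Each variable is uniform, $\mathbb E[AB]=\mathbb E[BC]=1/3$, and $A$ is independent of $C$. So $\mathcal G$ is the path $A-B-C$. It is cc and has no colliders, so (S) holds vacuously. The triangle net makes $A$ and $C$ independent given $B$. It therefore gives $\mathbb E[AC]=1/9$, whereas the data give $0$.

The independence theorem invoked in [1] to obtain (F), namely [8, Theorem 5.1], concerns the graph that links all variables occurring in a common constraint. The example shows that it does not extend to the union of the learned graphs.

**Example 4: (S) cannot be dropped.** Let $A,B,C$ take values $0,1$, with $12P(abc)$ as follows.

| $(a,b)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $c=0$ | 3 | 1 | 1 | 1 |
| $c=1$ | 1 | 2 | 2 | 1 |

Let $D=A\wedge B$, and take six datasets giving the pair marginals of $A,B,C,D$. The only independent pair is $\{C,D\}$. So $\mathcal G$ consists of the triangles $ABC$ and $ABD$, and it is cc with colliders $C$ and $D$.

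The pair marginals of $A,B,D$ force $D=A\wedge B$ under every calibrated function. The dataset on $\{C,D\}$ then gives $A=B=C=1$ probability $1/12$. This value and the pair marginals determine the whole table. Hence $P^\dagger=P$, and (F) holds because $D$ is a function of $A,B$.

Adding $t(-1)^{a+b+c}$ to $P(abc)$ preserves the three pair marginals of $A,B,C$. The derivative of the entropy at $t=0$ is
$$\log\frac{1\cdot1\cdot1\cdot1}{3\cdot2\cdot2\cdot1}\ne0.$$
Thus $P^\dagger_{\{A,B,C\}}\neq M_{\{A,B,C\}}$, and the triangle net is not an OBN.

## RECOGNISING CC GRAPHS

For completeness we also prove the characterisation in [1, Theorem 4], using the same tree construction. The standard algorithm numbers the vertices by maximum cardinality search and lists the maximal cliques by their highest vertex. In each clique it directs edges from the vertices met in earlier cliques to the new ones. It then completes the orientation acyclically.

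**Proposition 5.** *A connected triangulated graph is cc if and only if each of its triangles has a vertex of degree two.*

**Proof:** In an acyclic orientation, some vertex of each triangle receives both of its edges in that triangle. In a cc orientation this collider has two parents and no children, so its degree is two.

Conversely, delete one vertex of degree two from each triangle. Such a vertex lies in no other triangle, so its two adjacent neighbours survive. What remains is connected, triangulated and triangle-free, and hence a tree. Number the tree outwards from a root, inserting each deleted vertex as soon as both its neighbours are numbered. This is a maximum cardinality search, since an unnumbered tree vertex never has two numbered neighbours.

Direct every edge towards its higher end. The colliders are exactly the deleted vertices, and they have no children. Unless the graph is a single vertex, each maximal clique is a tree edge $X\to Y$, possibly with a deleted vertex. The part of it met in earlier cliques is $\emptyset$, $\{X\}$ or $\{X,Y\}$. So the standard algorithm can produce this orientation. ■

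## CONCLUSIONS AND FUTURE RESEARCH

On a cc graph, the triangle reduction follows from one exchange of probability mass, given factorisation and the support condition. Both are automatic when each dataset is a clique. For sparser graphs the reduction can fail, and it succeeds exactly when the triangle net is calibrated. It would be useful to have criteria, cheaper than checking calibration, for deciding which edges within a dataset can safely be omitted.
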